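# Learning Read-Once Formulas over Partially Symmetric Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Bshouty, Hancock, and Hellerstein showed that read-once formulas with arbitrary symmetric gates can be identified in polynomial time with membership and equivalence queries [BHH95]. We ask what happens when the gates are only partly symmetric, so that each gate divides its inputs into at most $t$ groups and depends only on the number of ones in each group. For every fixed $t$ we give an exact identification algorithm, with circuits as hypotheses, that runs in time $\exp\big(2^{O(\sqrt{\log n\log\log n})}\big)$. For formulas of any fixed depth it runs in polynomial time. We then show that this unusual bound is close to optimal. If there are subexponentially secure pseudorandom functions in $\mathrm{NC}^1$, every learning algorithm needs time $\exp\big(2^{\Omega(\sqrt{\log n})}\big)$, already for $t=2$. Standard assumptions, such as the hardness of factoring, rule out polynomial time. The lower bounds hold even if each gate differs from a symmetric function in at most two entries of its truth table.

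## 1 Introduction

A formula is read-once if no variable labels two of its leaves. Angluin, Hellerstein, and Karpinski proved that such formulas over AND, OR, and NOT can be identified in polynomial time with membership and equivalence queries [AHK93]. Bshouty, Hancock, and Hellerstein extended this to arbitrary gates of constant fan-in, to arbitrary symmetric gates, and to formulas that mix the two [BHH95].

Their two bases have a natural common generalization. Let $S_t$ be the set of boolean functions whose inputs can be divided into at most $t$ groups so that the output depends only on the number of ones in each group. Then $S_1$ is the symmetric basis, and $S_t$ contains every function of $t$ inputs. A gate that tests whether one set of inputs has twice as many ones as another is in $S_2$. So is a symmetric gate with one wrong entry in its truth table. Each gate of $S_t$ has a short description, and its symmetry group is still very large. How much of the symmetry does the learner really need?

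We show that passing from one group to two changes the complexity of learning, and we determine the new complexity rather closely. Under a cryptographic assumption, for every fixed $t\ge2$ the time needed to learn read-once formulas on $n$ variables over $S_t$ is

$$\exp\exp\big((\log n)^{1/2+o(1)}\big).$$

This exceeds every quasi-polynomial and is below $2^{n^\epsilon}$ for every $\epsilon>0$. The upper bound is unconditional. The difficulty is caused by depth, since the same algorithm learns formulas of any fixed depth in polynomial time.

The lower bound suggests where the square root comes from. With two groups we can build a gate that computes on redundantly encoded bits, and that reports up to $k$ errors in the encoding by negating its output. The next gate sees this as an error in its own encoding and reports it in turn. In this way a read-once formula of size $k^{O(D)}$ can conceal an arbitrary formula of depth $D$. A learner can spend about $n^k$ time to defeat the encoding, or time doubly exponential in $D$ to learn the concealed formula. These costs balance when $D$ and $\log k$ are both about $\sqrt{\log n}$.

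Most of our work goes into showing that nothing much worse can happen. The algorithms of [BHH95] proceed by finding the variables of a subformula. For symmetric gates they use the fact that a projection of a gate cannot depend on one free input and ignore another. This fails for two groups, and our algorithm never looks for subformulas. Instead it learns rules that simplify an input by flipping a few bits without changing the target's value. Whether a rule applies may depend on many variables. We show that this can nevertheless be deduced from a chain of small observations, each of which can be checked with membership queries.

Partially symmetric functions go back to Shannon [Sh49], and Blais, Weinstein, and Yoshida study them in property testing [BWY15]. Chistikov and Voronenko consider read-once formulas over general bases with a different kind of query [CV10], and ten Cate treats formulas over restricted bases with no limit on the number of reads [tC26]. We know of no earlier work on learning read-once formulas over $S_t$ for $t\ge2$. We do borrow several tools. The levels of our hypothesis resemble those used to learn decision lists and nested differences [R87, HSW90]. Our deduction procedure is local consistency, or equivalently the existential pebble game of Kolaitis and Vardi [KV95]. Replacing a variable by copies and checking that they agree is a device of Angluin and Kharitonov [AK95], which [BHH95] implements with consensus gates for read-twice formulas.

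Section 2 contains definitions. Section 3 develops techniques that apply to any boolean function, including the learning algorithm itself. Section 4 analyzes the algorithm on formulas over $S_t$, and Section 5 proves the lower bounds.

## 2 Definitions and Preliminary Material

### 2.1 Formulas and assignments

We write $\mathrm{ROF}(B)$ for the read-once formulas with gates from $B$. The *depth* of a formula is the largest number of non-unary gates on a path. Logarithms are to base 2.

For an assignment $a$ to $x_1,\dots,x_n$ and a set $U$ of variables, $a^U$ is the result of flipping the variables in $U$. A *one* of $a$ is a variable that $a$ sets to 1. The assignment $a$ is *justifying* for $x$ if $f(a)\ne f(a^{\{x\}})$. A *projection* of $f$ is obtained by fixing some variables to constants. A *consensus* gate tests whether all its inputs are equal.

### 2.2 Partially symmetric functions

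Throughout, $t$ is a constant. The basis $S_t$ contains NOT and is closed under projections. Hence $\mathrm{ROF}(S_t)$ is closed under projections, as is its subclass of any given maximum depth. A function that differs from a symmetric function on $s$ assignments is in $S_{2^s}$, as one sees by grouping the inputs according to their values in those assignments.

At most $2^{O(k^{t+1})}$ functions of $k$ given variables lie in $\mathrm{ROF}(S_t)$. Indeed, after absorbing constants there are fewer than $k$ non-unary gates. Each has a table of at most $(k+1)^t$ bits, and $O(k\log k)$ further bits describe the tree, the groups, and the negations.

### 2.3 Identification with queries

We use Angluin's model [A88]. A *membership query* returns the value of the target $f$ on a chosen assignment. An *equivalence query* either confirms that a hypothesis is equivalent to $f$ or returns a counterexample. Unlike [BHH95], we allow the hypothesis to be any circuit, and we charge the learner for writing it down.

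Our lower bounds hold even for PAC learning with membership queries. Here the learner also receives labeled examples from an unknown distribution, and with probability $1-\delta$ it must output a circuit of error at most $\epsilon$. An exact identification algorithm with running time $T$ yields such a learner with running time polynomial in $T$, $n$, $1/\epsilon$, and $1/\delta$ [A88].

## 3 General Techniques

### 3.1 Justifying assignments and the choice of an origin

We begin with a standard reduction. It is stated for polynomial time as Lemma 4 of [BHH95], and we recall the argument to show that it applies to any nondecreasing time bound.

**Lemma 1 ([BHHK94, BHH95])** *Suppose a projection closed class can be identified in time $T(n)$ when a justifying assignment is supplied for every variable. Then it can be identified in time $n^{O(1)}T(n)$ without them.*

**Proof:** Fix all variables outside a set $V'$, initially empty, and run the algorithm on the resulting projection $f'$. A counterexample $b$ for $f$ also serves for $f'$ unless $f(b)\ne f'(b)$. In that case, move the variables of $b$ outside $V'$ to their fixed values, one at a time, for as long as this can be done without changing $f(b)$. At least one variable cannot be moved, and the final $b$ is justifying for all that cannot. Add these to $V'$ and restart. There are at most $n$ restarts. □

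We may therefore assume that $f$ depends on all its variables. It is classical that one variable of such a function can be fixed without making any other irrelevant (see [Sa63, B67]). We need an efficient version of this fact.

**Lemma 2** *Given a justifying assignment for every variable, we can use polynomial time and membership queries to renumber the variables, and complement some of them, so that for every $i$ the projection $x_1=\dots=x_{i-1}=0$ depends on all of $x_i,\dots,x_n$.*

**Proof:** It suffices to find a variable $y$, a value $\sigma$, and justifying assignments with $y=\sigma$ for all other variables, since we can then fix $y$ and repeat. We maintain $y$, $\sigma$, and a set $R$ of other variables, initially empty. Each $x\in R$ has a justifying assignment $b_x$ with $b_x(y)=\sigma$.

Take $z\notin R\cup\{y\}$, with justifying assignment $b$. Consider $b$ with $y$ set to $\sigma$, and also $b_x$ and $b_x^{\{x\}}$ for each $x\in R$. If one of these is justifying for $z$, add $z$ to $R$.

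Otherwise $b$ is justifying for $z$ and $b^{\{y\}}$ is not. Hence one of $b$ and $b^{\{z\}}$ is justifying for $y$. Call it $b_y$, and let $\sigma'=b_y(z)$. Each $b_x$ remains justifying for $x$ when $z$ is set to $\sigma'$. So we may replace $(y,\sigma,R)$ by $(z,\sigma',R\cup\{y\})$. In both cases $R$ grows. □

### 3.2 Learning by rewriting

Write $a\prec b$ if $a$ has fewer ones than $b$, or if it has equally many and the sum of their indices is larger. A decreasing chain has length at most $(n+1)^3$. Whether $a^U\prec a$ depends only on the values of $a$ on $U$.

Fix an integer $K$. For a set $W$ of at most $K$ variables, the *view* of an assignment $b$ on $W$ consists of $W$, the values of $b$ on $W$, and the function $U\mapsto f(b^U)$ for $U\subseteq W$. A view restricts in the obvious way to any subset of $W$. A *table* is a set of views.

Given a table $\mathcal T$ and an assignment $a$, we compute a subtable $\mathcal T[a]$ without making queries. Start with the views whose variable values agree with $a$. Then repeatedly delete a view, say on $W$, if one of its restrictions is missing, or if there is a $W'\supseteq W$ of size at most $K$ on which no remaining view restricts to it. If all the views of $a$ are in $\mathcal T$, none of them is ever deleted.

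With $\mathcal T$ and $a$ understood, call $b$ *plausible on* $W$ if its view on $W$ is in $\mathcal T[a]$. Such a $b$ agrees with $a$ on $W$ and is plausible on every subset of $W$. When $\mathcal T$ consists of views of members of a set $N$, we also have the following.

> **Extension property.** If $\mathcal T[a]$ contains a view on $W$, and $W'\supseteq W$ has size at most $K$, then some $b'\in N$ has that view on $W$ and is plausible on $W'$.

We say that $\mathcal T$ *licenses* $U$ at $a$ if $|U|\le K$, $a^U\prec a$, and every view on $U$ in $\mathcal T[a]$ takes the same value at $\emptyset$ and at $U$. In other words, the table offers no reason to think that flipping $U$ changes $f(a)$.

A *ladder* for $f$, of width $K$ and length $L$, is a sequence $\{0,1\}^n=N_1\supseteq\dots\supseteq N_L$ such that the following hold whenever $a\in N_\ell$ and $\mathcal T$ is a table of views of members of $N_\ell$.

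1. If $\ell<L$ and $a\notin N_{\ell+1}$, then $\mathcal T$ licenses some set at $a$.
2. If $\ell=L$, then every view on $\emptyset$ in $\mathcal T[a]$ has the value $f(a)$.

A ladder can be lengthened by repeating its last set. The algorithm in Figure 1 is given $K$ and $L$, but it does not know the ladder.

> ***Evaluate*$(a)$**
>
> 1. While some $\mathcal T_\ell$ with $\ell<L$ licenses a set at $a$, take the least such $\ell$ and the first set $U$ that it licenses, and replace $a$ by $a^U$.
> 2. Return 1 if $\mathcal T_L[a]$ has a view on $\emptyset$ with value 1. Otherwise return 0.
>
> ***LearnByRewriting*$(K,L)$**
>
> 1. Let $\mathcal T_1,\dots,\mathcal T_L$ be empty.
> 2. Make an equivalence query with a circuit for *Evaluate*. If the answer is "yes", halt.
> 3. Run *Evaluate* on the counterexample, and query $f$ on every assignment visited.
>    - If some step from $a$ to $a^U$, licensed by $\mathcal T_\ell$, changed the value of $f$, add all views of that $a$ to $\mathcal T_\ell$.
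>    - Otherwise add all views of the final assignment to $\mathcal T_L$.
> 4. Go to step 2.

Figure 1: The hypothesis *Evaluate* and the algorithm *LearnByRewriting*

**Lemma 3** *Suppose $f$ has a ladder of width $K$ and length $L$, and has at most $M$ distinct views. Then LearnByRewriting identifies $f$ with at most $LM+1$ equivalence queries, in time polynomial in $n$, $L$, $M$, and $2^K$.*

**Proof:** We claim that each $\mathcal T_\ell$ always consists of views of members of $N_\ell$. When the views of $a$ are added to $\mathcal T_\ell$, none of the earlier tables licenses a set at $a$. Applying property 1 to these tables in turn shows that $a\in N_\ell$, which proves the claim.

Next we show that every counterexample enlarges a table. If all views of $a$ were already in $\mathcal T_\ell$, they would be in $\mathcal T_\ell[a]$, and that table could not license a set whose flip changes $f(a)$. Likewise, if all views of the final assignment were in $\mathcal T_L$, property 2 would make the returned value correct. So there are at most $LM$ counterexamples. *Evaluate* makes at most $(n+1)^3$ replacements, and the time bound follows. □

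## 4 Identification of Read-Once Formulas over a Partially Symmetric Basis

In this section we construct a ladder of small width for any $f\in\mathrm{ROF}(S_t)$ whose variables have been arranged as in Lemma 2. Everything defined here serves only the analysis.

The last set of the ladder will consist of *reduced* assignments, which cannot be simplified by a few flips. If a reduced assignment had at most a single one in each subformula, the construction would be easy. Consensus gates prevent this, because their all-ones input cannot be simplified. Moreover, a set of ones deep inside a subformula can cause everything below it to be ignored, so a few input bits need not determine the subformula's value. Sections 4.1 to 4.3 show that a small view does determine the value whenever $f$ depends on it. Section 4.4 builds the ladder.

### 4.1 Reduced assignments

Fix a formula for $f$, with $n\ge2$. Absorb constants and unary gates, so that every gate has at least two children. Let $V_v$ be the variables below a node $v$, and let $g_v$ be the function computed there. Complement outputs where necessary so that every $g_v$ is 0 on the all-zero assignment. This splits each group of inputs in at most two. Thus every gate is now in $S_{2t}$, the leaves are unnegated variables, and the root computes $f$ or its complement.

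The *handle* $h(v)$ is the variable of largest index in $V_v$. Fix an integer $\rho\ge1$. A child of $v$ is *special* if it has one of the two largest handles among the children, or if it has more than $|V_v|/\rho$ variables. There are at most $\rho+1$ special children. The others are *ordinary*.

From now on, the *groups* of $v$ are the at most $2t$ nonempty sets into which the symmetry of the gate divides its ordinary children. We order each group by decreasing handle and call its first member the *leader*. Let $\phi_v$ be the function of the special children that the gate computes when all ordinary children have value 0.

**Lemma 4** *For every node $v$, $g_v$ is 1 when $h(v)$ is the only one in $V_v$. For every gate $v$, $\phi_v$ depends on at least two inputs.*

**Proof:** Fix to 0 all variables before $h(v)$. Then $h(v)$ is the only free variable in $V_v$, and $f$ still depends on it. This gives the first statement. For the second, fix to 0 all variables before the second largest handle among the children of $v$. All but two special children are now fixed at 0, and $f$ depends on the handles of both. □

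Under an assignment $b$, a node $v$ is *empty* if $V_v$ contains no ones. It is *light* if $V_v-\{h(v)\}$ contains no ones, and *heavy* otherwise. By Lemma 4, the value of a light node is the value of its handle. A child is *pivotal* if changing its value alone changes the output of its parent. A node is *active* if changing its value changes $f$.

A group is *tidy* if all its members have the same value, or if all are light and those with value 1 come first.

Let $r=2\rho+3$. A *shortcut* for $b$ at a gate $v$ is a set $U\subseteq V_v$ of size at most $r$ such that

- each member of $U$ is a one of $b$ or the handle of an empty special child of $v$, and
- $b^U\prec b$ and $g_v(b^U)=g_v(b)$.

Every assignment is both *ready* and *reduced* at a leaf. At a gate $v$, an assignment is *ready* if it is reduced at every child and every group of $v$ is tidy. It is *reduced* at $v$ if it is ready and has no shortcut at $v$.

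**Lemma 5** *Suppose $b$ is reduced at $v$.*

*(a) Flipping between 1 and $r$ ones in $V_v$ changes $g_v$. In particular, every nonempty child is pivotal.*

*(b) If $v$ is heavy, then $V_v$ contains at least $r$ ones.*

*(c) Let $c$ be a heavy special child, and let $J$ be a set of at most $\rho+1$ other children, each special or nonempty. Changing the values of $c$ and of all members of $J$ changes the output of $v$.*

**Proof:** Part (a) is clear at a leaf. At a gate, a counterexample would be a shortcut.

We prove (b) by induction. Leaves are light. Suppose a heavy gate $v$ has fewer than $r$ ones, so that all its children are light. Let $U\subseteq V_v$ be the set whose flip makes $v$ light with the same value. Then $|U|\le r$, and $b^U\prec b$ because $h(v)$ has the largest index in $V_v$. The only member of $U$ that could be 0 under $b$ is $h(v)$, and in that case it is the handle of an empty special child. So $U$ is a shortcut, a contradiction.

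For (c), flip $\rho+2$ ones in $V_c$, which is possible by (b). In each member of $J$, flip a single one if there is any, and otherwise flip the handle. This changes exactly the stated children, uses at most $r$ variables, and lowers the number of ones. Since it is not a shortcut, it changes $g_v$. □

Part (c) says that a heavy special child leaves the gate very little freedom. We shall use the following consequence twice.

**Lemma 6** *Suppose $b$ and $b'$ are reduced at a gate $v$, give the same value to each ordinary child, and have $g_v(b)\ne g_v(b')$. Let $c$ be a special child that is heavy under $b$ and has $g_c(b)\ne g_c(b')$. Then all ordinary children have value 0. Fixing $c$ to $g_c(b')$ makes $\phi_v$ constant, and fixing it to $g_c(b)$ does not. Finally, $c$ is light under $b'$.*

**Proof:** Suppose an ordinary child $u$ has value 1. It is nonempty under both assignments and pivotal under $b'$. So the children's values under $b'$, with that of $u$ changed, give the output $g_v(b)$. These values differ from those under $b$ at $c$, at $u$, and at no more than $\rho$ other special children. This contradicts Lemma 5(c).

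Thus the ordinary children have value 0, and Lemma 5(c) shows that fixing $c$ to $g_c(b')$ makes $\phi_v$ constant. By Lemma 4 the other value of $c$ cannot do so too. But it would if $c$ were heavy under $b'$. □

### 4.2 Control sets

Flipping the handle changes the value of a light node, but it may have no effect on a heavy one. We now find a small set of variables that works for all reduced assignments.

Call a special child of $v$ *forcing* if fixing it to some value makes $\phi_v$ constant. By Lemma 4 only one of its values does this. All forcing children force the same constant, since any two can be fixed together. If $v$ has at least two forcing children, let $v^*$ be one with the fewest variables, so that $|V_{v^*}|\le|V_v|/2$.

For a leaf let $C(v)=\{h(v)\}$. For a gate, let $C(v)$ consist of the handles of the special children, the sets $C(u)$ for all leaders $u$, and $C(v^*)$ if $v^*$ is defined. Note that $h(v)\in C(v)$.

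**Lemma 7** *If $b$ is reduced at $v$, then $g_v(b^U)\ne g_v(b)$ for some $U\subseteq C(v)$.*

**Proof:** We use induction, the case of a leaf being clear. Suppose first that some group has a nonempty member, which is pivotal by Lemma 5(a). If all members have the same value, the leader is pivotal by symmetry. Otherwise the leader has value 1 and is again pivotal. In either case we apply induction to the leader.

Now suppose all ordinary children are empty. If all special children are light, their handles let us give them any values, and $\phi_v$ is not constant. Otherwise let $c$ be a heavy special child. By Lemma 5(c) every such child is forcing, and the constant it forces is $\neg g_v(b)$. If $v^*$ is defined, it forces the same constant. It is therefore not at its forcing value, so it is pivotal and we apply induction to it. If $v^*$ is not defined, the special children other than $c$ are light. Since $\phi_v$ is not constant with $c$ at its present value, their handles suffice. □

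### 4.3 Comparing two assignments

Fix an assignment $a$, which will be the one that we wish to simplify. The sets defined in this subsection depend on $a$.

The *markers* of a group are its first and last members, together with one pair of consecutive members whose handles have the values $1,0$ under $a$, if there is such a pair. A gate has at most $8t$ markers. Its *key children* are its markers and its special children.

**Lemma 8** *Suppose a group is tidy under $b$ and $b'$, both assignments agree with $a$ on the handles of its markers, and each marker has the same value under both. Then each member has the same value under both.*

**Proof:** This is clear unless the group takes both values under one of the assignments, say $b$. Then its first handle is 1 and its last is 0, under $b$ and hence under $a$. So the pair of consecutive markers exists. Its members have the values $1,0$ under $b$, and hence under $b'$. By tidiness this determines the values of all members. □

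For each node $v$ that is heavy under $a$, choose a one $z(v)$ of $a$ in $V_v-\{h(v)\}$. For the other nodes let $z(v)=h(v)$. Define

$$W(v)=C(v)\cup\{z(v)\}\cup\bigcup_{c\text{ special}}C(c)\cup\bigcup_{u\text{ a marker}}W(u),$$

where $c$ and $u$ range over children of $v$. The recursion for $W$ enters only ordinary children, which is what will keep it small.

Queries to $f$ reveal the behavior of an active node only up to complementation. The next lemma shows that on $W(v)$ this is enough to determine its value.

**Lemma 9** *Suppose $b$ and $b'$ are reduced at $v$ and agree with $a$ on $W(v)$. If $g_v(b^U)\oplus g_v(b'^U)$ is the same for all $U\subseteq W(v)$, then $g_v(b)=g_v(b')$.*

**Proof:** We use induction, the case of a leaf being clear. We first show that each marker $u$ has the same value under $b$ and $b'$. If $u$ is light under both, this holds because $h(u)\in W(v)$. Suppose it is heavy under $b$, say, and hence pivotal. By Lemma 7, $g_v(b^U)$ is not constant as $U$ ranges over subsets of $W(u)$. Then neither is $g_v(b'^U)$, so $u$ is also pivotal under $b'$. It follows that $g_u(b^U)\oplus g_u(b'^U)$ is constant on these sets, and induction applies.

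By Lemma 8, all ordinary children have the same values under $b$ and $b'$. If $g_v(b)\ne g_v(b')$, some special child $c$ has different values. Since $h(c)\in W(v)$, it is heavy under one of the assignments, say $b$. By Lemmas 6 and 7, we can change $g_v(b)$ by flipping a set $U$ drawn from the control sets of the other special children. By Lemma 6 the same flip does not change $g_v(b')$. This contradicts the hypothesis. □

We also need to compare values at nodes that are not active. Here we can show only that an assignment that resembles $a$ either has the same value or is heavy in more places.

A *cell* of a gate is a group or a single special child. A cell is heavy if it has a heavy member. Let $\eta_v(b)$ be 0 at a leaf. At a gate, let it be the number of heavy cells of $v$ plus the sum of $\eta_u(b)$ over the leaders $u$.

For a leaf let $Q(v)=\{h(v)\}$. For a gate, let $Q(v)$ consist of the handles of the key children, the sets $Q(u)$ for all leaders $u$, and the variable $z(c)$ for one heavy member $c$ of each cell that is heavy under $a$.

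**Lemma 10** *Suppose $a$ and $b$ are ready at $v$ and agree on $Q(v)$. Then $\eta_v(b)\ge\eta_v(a)$. If equality holds, the same cells of $v$ are heavy under both, and each ordinary child and each light special child has the same value under both. If in addition both are reduced at $v$, then $g_v(a)=g_v(b)$.*

**Proof:** We use induction, the case of a leaf being clear. Each cell that is heavy under $a$ is heavy under $b$, and $\eta_u(b)\ge\eta_u(a)$ for each leader $u$. This gives the inequality.

If equality holds, the heavy cells are the same, and by induction so are the values of the leaders. By tidiness, all members of a heavy group have the value of its leader. In the other cells the values of the key children are given by their handles, and Lemma 8 accounts for the remaining members. Thus only a special child that is heavy under both assignments can have different values. If both are reduced at $v$, Lemma 6 now rules out $g_v(a)\ne g_v(b)$. □

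### 4.4 Building the ladder

Let $\mu$ bound $|W(v)|+|Q(v)|$ for all $v$ and all $a$, and take any

$$K\ge r+(\rho+8t+2)\mu.$$

Every set to which we apply the extension property will have size at most $K$.

The next lemma is the chain of deductions mentioned in the introduction. The chain may be as long as the formula is deep, but each link involves only $K$ variables.

**Lemma 11** *Suppose $a$ and all members of $N$ are reduced at $v$, and $\mathcal T$ is a table of views of members of $N$. Let $Z$ be a set of at most two variables outside $V_v$, and let $b\in N$ be plausible on $W(v)\cup Z$. If $v$ is light under $b$ or active under $b^Z$, then $g_v(b)=g_v(a)$.*

**Proof:** The assignments $a$ and $b$ agree on $z(v)$ and $h(v)$. So if $v$ is light under $b$, it is light under $a$ and has the same value. This covers the leaves, and we proceed by induction.

Let $v$ be a gate that is active under $b^Z$. By the extension property, choose $b'\in N$ that has the same view as $b$ on $W(v)\cup Z$, and that is plausible on the union of this set with $W(u)$ for all key children $u$.

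For $U\subseteq W(v)$, the function $U\mapsto f(b^{Z\cup U})$ is $g_v(b^U)$ or its complement. It is not constant, by Lemma 7. Since $b'$ gives the same function, $v$ is active under $b'^Z$, and Lemma 9 shows that $g_v(b)=g_v(b')$.

Each key child is either light under $b'$, or pivotal and hence active under $b'^Z$. By induction it has the same value under $b'$ as under $a$. By Lemma 8 this holds for all children, so $g_v(b')=g_v(a)$. □

For a gate $v$, let $\theta_v(b)$ be $\eta_v(b)$ plus the sum of $\eta_c(b)$ over its special children $c$. No cell is counted twice, so $0\le\theta_v(b)<2n$.

List the gates so that each follows its children. For each gate $v$ in turn, list the following conditions on an assignment $b$, in this order.

- **(A)** No group of $v$ has two nonempty members with different values.
- **(B)** Every group of $v$ is tidy.
- **(C$_j$)**, for $j=2n-1,\dots,0$: if $\theta_v(b)=j$, then $b$ is reduced at $v$.

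Let $N_\ell$ be the set of assignments that satisfy the first $\ell-1$ conditions of the whole list.

**Lemma 12** *The sets $N_\ell$ form a ladder of width $K$ and length at most $2n^2$.*

**Proof:** There are at most $(n-1)(2n+2)$ conditions. The members of the last set are reduced at the root, which is always active. So the second property of a ladder follows from the extension property and Lemma 11.

For the first property, suppose $a\in N_\ell$ violates the next condition, which concerns the gate $v$. Let $\mathcal T$ be a table of views of members of $N_\ell$. All members of $N_\ell$ are reduced at the children of $v$.

*Conditions (A) and (B).* We choose members $c,c'$ of one group with $g_c(a)\ne g_{c'}(a)$, and a set $U$ that exchanges their values. For (A), take $c$ and $c'$ nonempty, and let $U$ contain a one from each.

For (B), take an untidy group. It has members of both values, and those with value 0 are empty because $a$ satisfies (A). If it has a heavy member $c$, let $c'$ be an empty member, and let $U$ consist of $h(c')$ and two ones in $V_c$. Otherwise all members are light, and some $c'$ with value 0 precedes some $c$ with value 1. Then let $U=\{h(c),h(c')\}$. In each case $a^U\prec a$.

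Suppose $U$ is not licensed. Then some $b\in N_\ell$ is plausible on $U\cup W(c)\cup W(c')$ and has $f(b^U)\ne f(b)$. Since $b$ agrees with $a$ on $U$, Lemma 5(a) shows that flipping $U$ in $b$ changes the value of $c$.

If $g_c(b)\ne g_{c'}(b)$, the flip also changes the value of $c'$. For (A) this is again Lemma 5(a). For (B) it holds because $b$ satisfies (A), so that $c'$ is empty. The flip then exchanges two values within a group and cannot change $f$.

Hence $g_c(b)=g_{c'}(b)$. By symmetry, either both children are active under $b$ or neither is. If neither is, then

$$f(b^{U\cap V_c})=f(b^{U\cap V_{c'}})=f(b)\ne f(b^U),$$

so each is active once the other's part of $U$ has been flipped. Either way, Lemma 11 shows that $c$ and $c'$ have the same values under $b$ as under $a$. This is a contradiction, so $U$ is licensed.

*Condition (C$_j$).* All members of $N_\ell$ are ready at $v$, and those with $\theta_v>j$ are reduced there. We have $\theta_v(a)=j$, and $a$ has a shortcut $U$ at $v$.

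Suppose $U$ is not licensed. Then some $b\in N_\ell$ with $f(b^U)\ne f(b)$ is plausible on the union of $U$, $Q(v)$, and the sets $W(u)\cup Q(u)$ for all key children $u$. In particular $v$ is active under $b$, and $g_v(b^U)\ne g_v(b)$.

Flipping $U$ in $a$ changes the values of exactly those children that $U$ meets. The same is true in $b$, except possibly for special children that $U$ meets and that are empty under $a$ but heavy under $b$. Call these children *exceptional*. Lemma 10, applied to $v$ and to its special children, gives $\theta_v(b)\ge j$.

If $\theta_v(b)=j$, the same lemma shows that no child is exceptional and that every child has the same value under $a$ and $b$. Then $g_v(b^U)=g_v(a^U)=g_v(a)=g_v(b)$, a contradiction.

If $\theta_v(b)>j$, then $b$ is reduced at $v$, so each key child is light or active under $b$. By Lemmas 11 and 8, every child again has the same value under $a$ and $b$. Form $U'$ from $U$ by replacing the handle of each exceptional child with a one of $b$ in that child. Flipping $U'$ in $b$ changes the same children as flipping $U$ in $a$, so it preserves $g_v$. Also $b^{U'}\prec b$, since we have only replaced flips from 0 to 1 by flips from 1 to 0. Thus $U'$ is a shortcut for the reduced assignment $b$, a contradiction. □

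### 4.5 The main theorem

**Theorem 13** *For every fixed $t$, $\mathrm{ROF}(S_t)$ can be exactly identified with membership and equivalence queries in time*

$$\exp\big(2^{O(\sqrt{\log n\log\log n})}\big).$$

*For every fixed $t$ and $D$, its formulas of depth at most $D$ can be identified in polynomial time.*

**Proof:** By Lemmas 1, 2, 3, and 12, it remains to bound $K$ and the number of views.

Let $d$ bound the number of ordinary nodes on a path from the root, and let $e$ bound the number of steps in a sequence $v,v^*,v^{**},\dots$. Let $C_i$, $W_i$, and $Q_i$ be the largest sizes of the corresponding sets at nodes below which every path meets at most $i$ ordinary nodes. Taking these to be 0 for $i=-1$, the definitions give

$$
\begin{aligned}
C_i&\le(e+1)(\rho+1+2tC_{i-1}),\\
W_i&\le1+(\rho+2)C_i+8tW_{i-1},\\
Q_i&\le2\rho+2+10t+2tQ_{i-1}.
\end{aligned}
$$

Put $\beta=9t(e+1)$. Then $C_i\le(\rho+1)\beta^{i+1}$, and $W_i$ and $Q_i$ are $O(\rho^2\beta^{i+1})$. So we may take $K=O(\rho^3\beta^{d+2})$. By the count in Section 2.2, the number of views is at most $(n+1)^K2^{O(K^{t+1})}$.

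For a general formula and $\rho\ge2$, we may take $d\le\log n/\log\rho$ and $e\le\log n$. Choosing $\log\rho=\lceil\sqrt{\log n\log\log n}\,\rceil$ gives $K=2^{O(\sqrt{\log n\log\log n})}$, and the first statement follows. For depth at most $D$, take $\rho=1$ and $d=e=D$. Then $K$ is a constant. □

## 5 Negative Results for Two Groups

### 5.1 Gates that report errors

Let $k\ge1$ and $\lambda=2k+1$. For each binary boolean operation $\circ$ we define a gate $G_\circ$ with one group of $\lambda$ inputs and one of $2\lambda$ inputs. The *codeword* for a pair of bits $(p,q)$ sets the first group to $p$ and the second to $q$. It has $(p+2q)\lambda$ ones.

Given an input, let $(p,q)$ be the pair for which $(p+2q)\lambda$ is closest to the number of ones. This pair is unique because $\lambda$ is odd. The gate outputs $p\circ q$ if the input is the codeword for $(p,q)$, and it outputs $\neg(p\circ q)$ otherwise.

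Thus flipping between 1 and $k$ bits of a codeword negates the output. The gate is in $S_2$. It differs from a symmetric function only on the codewords for $(0,1)$ and $(1,0)$, since each of the other two codewords is the only input of its weight.

Let $B$ be the basis of all symmetric functions and all gates $G_\circ$.

**Lemma 14** *Let $F$ be a formula on $y_1,\dots,y_m$ whose tree is a complete binary tree of depth $D\ge1$. There is an $\hat F\in\mathrm{ROF}(B)$ with $s=(k+1)(3\lambda)^D$ variables, each designated a copy of some $y_i$, that has the following property. If the copies are set according to an assignment $\alpha$ to the $y_i$, then $\hat F$ outputs $F(\alpha)$. If between 1 and $k$ of them are then flipped, $\hat F$ outputs 0.*

**Proof:** We first build a formula $F'$ recursively. A leaf becomes a fresh copy of its variable. A formula $F_1\circ F_2$ becomes the gate $G_\circ$, fed by $\lambda$ copies of $F_1'$ and $2\lambda$ copies of $F_2'$, all on disjoint variables.

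With no flips, every gate sees a codeword and $F'$ outputs $F(\alpha)$. We claim that between 1 and $k$ flips negate the output. This is clear at a leaf. At a gate, the flips meet between 1 and $k$ children. By induction exactly these children change value, so the gate negates its output.

Let $\hat F$ be the AND of $k+1$ copies of $F'$ on disjoint variables. Between 1 and $k$ flips meet some copy and miss another. These two copies disagree, so $\hat F$ outputs 0. □

### 5.2 Hiding the formula

Take $n=(ms)^2$ variables, divided into $m$ blocks of size $ms^2$. Independently for each $i$, place the copies of $y_i$ at distinct, uniformly random positions of block $i$. Feed all the other variables of the block to one consensus gate. Let $f$ be the AND of $\hat F$ and these $m$ gates, so that $f\in\mathrm{ROF}(B)$.

Let $\bar\alpha$ be the assignment that sets all of block $i$ to $\alpha(y_i)$, for each $i$. Then $f(\bar\alpha)=F(\alpha)$ for every placement.

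**Lemma 15** *If $a$ is not of the form $\bar\alpha$, then $f(a)=1$ with probability at most $n^{-(k+1)/2}$ over the placement.*

**Proof:** Let $\alpha(y_i)$ be a most frequent value of $a$ in block $i$, and let $E$ be the nonempty set on which $a$ and $\bar\alpha$ differ. Suppose $f(a)=1$. Each consensus gate reads more than half of its block, so all its inputs agree with $\bar\alpha$. Hence $E$ consists of variables of $\hat F$, and Lemma 14 shows that $|E|>k$.

The set $E$ does not depend on the placement. Any $k+1$ given variables all belong to $\hat F$ with probability at most $(s/ms^2)^{k+1}=n^{-(k+1)/2}$. □

### 5.3 The lower bound

By *subexponentially secure pseudorandom functions in* $\mathrm{NC}^1$ we mean distributions on binary formulas with $m$ variables and depth $O(\log m)$ that have the following property. For some $0<\gamma<1$ and all large $m$, no oracle circuit of size $2^{m^\gamma}$ distinguishes such a formula from a random function with advantage $1/4$. The construction of Naor and Reingold provides these if factoring Blum integers is subexponentially hard [NR04].

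**Theorem 16** *Consider PAC learning of $\mathrm{ROF}(B)$ with membership queries.*

1. *If this is possible in polynomial time, then it is possible in polynomial time for arbitrary boolean formulas. It is therefore impossible if any one of quadratic residuosity, inverting RSA, or factoring Blum integers is intractable.*
2. *If there are subexponentially secure pseudorandom functions in $\mathrm{NC}^1$, it requires time $\exp\big(2^{\Omega(\sqrt{\log n})}\big)$, even for $\epsilon=\delta=1/10$.*

**Proof:** Let $\mathcal A$ learn $\mathrm{ROF}(B)$ in time $T$. To learn an unknown $F$ as in Lemma 14, run $\mathcal A$ on $n=(ms)^2$ variables for at most $T$ steps. Turn each example $\alpha$ into $\bar\alpha$. Answer a membership query $\bar\alpha$ with $F(\alpha)$, and answer every other query with 0. If $\mathcal A$ outputs $H$, output the hypothesis $\alpha\mapsto H(\bar\alpha)$.

This simulation does not depend on the placement. By Lemma 15, all its answers are correct for a randomly placed $f$, except with probability $Tn^{-(k+1)/2}$. So our hypothesis has error at most $\epsilon$, except with probability $\delta+Tn^{-(k+1)/2}$.

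For part 1, add unused variables $y_i$ if necessary so that $m\ge1/(\epsilon\delta)$. Then $T\le n^c$ for a constant integer $c$. Take $k=2c+1$, so that the additional failure probability is at most $1/n\le\delta$. Every formula is equivalent to one whose depth is logarithmic in its size [Sp71], and we may pad this to a complete tree. Since $k$ is constant, the reduction takes polynomial time. Angluin and Kharitonov proved that boolean formulas cannot be learned in polynomial time with membership queries under any of the three stated assumptions [AK95].

For part 2, let $F$ be pseudorandom and take $k=m$. The construction has $2^{O(\log^2m)}$ variables. Given a large $n$, we can therefore carry it out with $m=2^{\Theta(\sqrt{\log n})}$, leaving any surplus variables irrelevant. Suppose $T\le2^{m^{\gamma/2}}$.

Run the simulation with uniform examples, and compare the hypothesis with the oracle on one further uniform input. The additional failure probability is at most $T2^{-m}$. So if the oracle is $F$, they agree with probability at least $0.81-o(1)$. If the oracle is a random function, they agree with probability at most $1/2+T2^{-m}$. This test has size polynomial in $T$ and $n$, which is less than $2^{m^\gamma}$, a contradiction. Hence $T>2^{m^{\gamma/2}}=\exp\big(2^{\Omega(\sqrt{\log n})}\big)$. □

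Combining Theorems 13 and 16 gives the following.

**Corollary 17** *Assume there are subexponentially secure pseudorandom functions in $\mathrm{NC}^1$. Take as basis either $S_t$ for a fixed $t\ge2$, or the functions that differ from a symmetric function on at most $s$ assignments, for a fixed $s\ge2$. The time needed to identify read-once formulas over this basis with membership and equivalence queries is $\exp\exp\big((\log n)^{1/2+o(1)}\big)$.*

## 6 Conclusions

Under cryptographic assumptions, polynomial time learning of read-once formulas over symmetric gates does not survive two changes to each truth table. Yet any constant number of groups leaves enough symmetry to learn in time $2^{n^{o(1)}}$.

These results also bear on the question in [BHH95] of whether an efficiently learnable basis always gives efficiently learnable read-once formulas. With circuits as hypotheses, and under the assumptions of Theorem 16, the basis $S_2$ shows that even efficient learning at every fixed depth is not enough.

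Our bounds differ by a factor of $\sqrt{\log\log n}$ in the second exponent. The factor comes from the sequences $v,v^*,v^{**},\dots$ in the control sets, and we do not know whether it is necessary. We also leave open whether polynomial time suffices when each gate has just one exceptional entry, or is symmetric in all but a constant number of its inputs, and whether Theorem 13 can be achieved with hypotheses from the target class.

## References

[A88] D. Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.

[AHK93] D. Angluin, L. Hellerstein, and M. Karpinski. Learning read-once formulas with queries. *Journal of the ACM*, 40(1):185–210, 1993.

[AK95] D. Angluin and M. Kharitonov. When won't membership queries help? *Journal of Computer and System Sciences*, 50(2):336–355, 1995.

[BWY15] E. Blais, A. Weinstein, and Y. Yoshida. Partially symmetric functions are efficiently isomorphism testable. *SIAM Journal on Computing*, 44(2):411–432, 2015.

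[B67] Yu. Ya. Breitbart. Essential variables of functions of the algebra of logic. *Doklady Akademii Nauk SSSR*, 172(1):9–10, 1967.

[BHH95] N. H. Bshouty, T. R. Hancock, and L. Hellerstein. Learning boolean read-once formulas over generalized bases. *Journal of Computer and System Sciences*, 50(3):521–542, 1995.

[BHHK94] N. H. Bshouty, T. R. Hancock, L. Hellerstein, and M. Karpinski. An algorithm to learn read-once threshold formulas, and transformations between learning models. *Computational Complexity*, 4:37–61, 1994.

[tC26] B. ten Cate. Fitting and learning basis-restricted propositional formulas. arXiv:2609.08961, 2026.

[CV10] D. V. Chistikov and A. A. Voronenko. Learning read-once functions using subcube identity queries. arXiv:1007.1073, 2010.

[HSW90] D. Helmbold, R. Sloan, and M. K. Warmuth. Learning nested differences of intersection-closed concept classes. *Machine Learning*, 5(2):165–196, 1990.

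[KV95] P. G. Kolaitis and M. Y. Vardi. On the expressive power of Datalog: tools and a case study. *Journal of Computer and System Sciences*, 51(1):110–134, 1995.

[NR04] M. Naor and O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. *Journal of the ACM*, 51(2):231–262, 2004.

[R87] R. L. Rivest. Learning decision lists. *Machine Learning*, 2(3):229–246, 1987.

[Sa63] A. Salomaa. On essential variables of functions, especially in the algebra of logic. *Annales Academiae Scientiarum Fennicae*, Series A I, 339, 1963.

[Sh49] C. E. Shannon. The synthesis of two-terminal switching circuits. *Bell System Technical Journal*, 28(1):59–98, 1949.

[Sp71] P. M. Spira. On time-hardware complexity tradeoffs for Boolean functions. In *Proceedings of the Fourth Hawaii International Conference on System Sciences*, pages 525–527, 1971.
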